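# A short proof of Csörgő's rate theorem for the empirical characteristic function

Claude

*Autonomous unpublished manuscript*

## Introduction, results, and discussion

Consider independent copies $X_1,X_2,\dots$ of a random vector $X$ in $\mathbb R^d$, $d\ge1$. Write $F$ for the law of $X$ and $F_n$ for the empirical law of the first $n$ copies. Their characteristic functions are

$$C(t)=\int e^{i\langle t,x\rangle}\,dF(x),\qquad C_n(t)=\int e^{i\langle t,x\rangle}\,dF_n(x)=\frac1n\sum_{j=1}^n e^{i\langle t,X_j\rangle},$$

and we measure the distance between them on a Euclidean ball of radius $0<T<\infty$ by

$$\Delta_n(T)=\max_{|t|\le T}|C_n(t)-C(t)|.$$

By continuity, the supremum over the open ball has the same value.

Csörgő and Totik [4] proved that $\Delta_n(T_n)\to0$ almost surely whenever $T_n\to\infty$ with $\log T_n=o(n)$, and that faster growth cannot be allowed in general. Yukich [12] obtained the convergence independently for $d=1$, together with a rate under a power bound on the tail. Csörgő [3] then gave rates for an arbitrary tail and in every dimension. This note contains a simpler proof of his theorem, which also yields a smaller constant under fewer assumptions.

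**Theorem.** *Let $\{R_n\}$ and $\{T_n\}$ be sequences of finite positive numbers, and put $K_n=\inf\{x>0: P\{|X|>x\}\le R_n\}$. Suppose that $M_1,M_2>0$ satisfy*

$$\sum_{n=1}^\infty e^{-M_1R_n^2n}+\sum_{n=1}^\infty (K_nT_n/R_n)^d\,e^{-M_2R_n^2n}<\infty. \tag{1}$$

*Then, with probability one,*

$$\limsup_{n\to\infty}\frac{\Delta_n(T_n)}{R_n}\le 2+\sqrt{2\max(M_1,M_2)}.$$

The bound in [3] is the larger number $2+2\sqrt{M_1}+4\sqrt{M_2}$. It is stated there under the further assumptions that $X$ is nondegenerate, that $R_n$ is nonincreasing, and that $R_n\le 1/(4\sqrt{\max(M_1,M_2)})$ from some index $n_0$ on. The series in [3] start at $n_0$, which does not affect their convergence. Thus the Theorem contains the result of [3] in full.

The proof in [3] truncates the observations at $K_n$ and splits the error into three parts. One application of Bernstein's inequality controls the number of discarded observations. The truncated process then requires a covering by small cubes, a bound on its oscillation in each cube, and a second application of Bernstein's inequality at the centres, the last two steps being carried over from [4].

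Two observations shorten this. First, the function

$$x\mapsto\min\{1,\ \cos(\langle s,x\rangle-\theta)+\delta|x|\}$$

lies above $\cos(\langle t,x\rangle-\theta)$ at every $x$, however large, provided that $|s-t|\le\delta$. The gap between the two therefore has a favourable sign under $F_n$, and only its mean under $F$ has to be estimated. This removes the truncation, the count of large observations, and the oscillation of a random process. Second, the comparison holds for a whole ball of values of $s$, so it is enough to test one randomly chosen pair $(s,\theta)$. This removes the covering. What remains is a single one-sided tail bound for a single average of bounded real variables.

Both devices are classical. Local majorants go back to Wald [11] and underlie the bracketing method of Blum [2] and DeHardt [5]. The closest work in that direction is by Yukich [12], [13], who derives results on $C_n$ from general theorems on classes of functions. Bounding a maximum through the measure of the set where the function is large is the method of Salem and Zygmund [8]; see also Kahane [7, Chapter 6]. Treating the phase $\theta$ as an extra parameter is standard, and is done for $C_n$ by Bahmani [1], for example. I claim only the combination of these ideas into the proof below.

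There are also finite-sample bounds for the real part of $C_n-C$. Sutherland and Schneider [10] use a net, Hoeffding's inequality and a separate estimate of a random Lipschitz constant. Sriperumbudur and Szabó [9] use McDiarmid's inequality, symmetrization and an entropy integral. These bounds assume $E|X|^2<\infty$, so they do not cover the Theorem.

The choice $R_n=G_n^{-1/2}$, $T_n=\exp\{n/G_n\}$ and $M_2=d+M_3$ gives the Corollary of [3], again with a smaller constant.

**Corollary.** *Let $\{G_n\}$ be a sequence of positive numbers, and put $K_n=\inf\{x>0:P\{|X|>x\}\le G_n^{-1/2}\}$. Suppose that $M_1,M_3>0$ satisfy*

$$\sum_{n=1}^\infty e^{-M_1n/G_n}+\sum_{n=1}^\infty G_n^{d/2}K_n^d\,e^{-M_3n/G_n}<\infty.$$

*Then, with probability one,*

$$\limsup_{n\to\infty}\sqrt{G_n}\,\Delta_n(\exp\{n/G_n\})\le2+\sqrt{2\max(M_1,d+M_3)}.$$

**Example.** Assume that $P\{|X|>x\}=O(x^{-\alpha})$ as $x\to\infty$ for some $\alpha>0$. Let $A>0$, and take $T_n=n^A$ and $R_n=\sqrt{(\log n)/n}$ for $n\ge2$. Then $K_nT_n/R_n=O(n^\beta)$ with $\beta=A+(1+\alpha)/(2\alpha)$, so (1) holds whenever $M_1=M_2>1+d\beta$. Hence, almost surely,

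$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,\Delta_n(n^A)\le2+\sqrt{2(1+d\beta)}.$$

The corresponding constant in Example (1)(iii) of [3] is $2+2\sqrt{\min(A,1)}+4\sqrt{1+d\beta}$.

## Proof of Theorem

We use Hoeffding's inequality [6, Theorem 2] in the following form: for every Borel function $g:\mathbb R^d\to[-1,1]$ and every $a>0$,

$$P\Big\{\int g\,d(F_n-F)>a\Big\}\le e^{-na^2/2}. \tag{2}$$

Fix $0<\varepsilon<1$ and $n$, drop the index from $R_n,K_n,T_n$, and put

$$M=\max(M_1,M_2),\qquad L=\max(1,KT/R),\qquad \delta=\varepsilon T/L.$$

Then $\delta K\le\varepsilon R$. Also $P\{|X|>K\}\le R$, because the tail function is right-continuous. For $s\in\mathbb R^d$ and real $\theta$ define

$$g_{s,\theta}(x)=\min\{1,\ \cos(\langle s,x\rangle-\theta)+\delta|x|\},\qquad Z(s,\theta)=\int g_{s,\theta}\,d(F_n-F).$$

If $|s-t|\le\delta$, then $\cos(\langle s,x\rangle-\theta)$ and $\cos(\langle t,x\rangle-\theta)$ differ by at most $\delta|x|$, and so

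$$0\le g_{s,\theta}(x)-\cos(\langle t,x\rangle-\theta)\le2\min(1,\delta|x|)\qquad\text{for all }x.$$

The $F$-integral of the right side is at most $2\delta K+2P\{|X|>K\}\le(2+2\varepsilon)R$. Integrating the first inequality against $F_n$ and the second against $F$, we get

$$Z(s,\theta)\ge\operatorname{Re}\big\{e^{-i\theta}(C_n(t)-C(t))\big\}-(2+2\varepsilon)R\qquad\text{whenever }|s-t|\le\delta. \tag{3}$$

Now choose $(S,\Theta)$ uniformly from $\{s:|s|\le T+\delta\}\times[0,2\pi)$, independently of the sample, and consider the event

$$A_n=\big\{\Delta_n(T)\cos\varepsilon>(2+2\varepsilon+\sqrt{2M})R\big\}.$$

For a fixed sample in $A_n$, take $t$ and $\varphi$ with $|t|\le T$ and $C_n(t)-C(t)=\Delta_n(T)e^{i\varphi}$. By (3), we have $Z(S,\Theta)>\sqrt{2M}R$ as soon as $S$ is within $\delta$ of $t$ and $\Theta$ is within $\varepsilon$ of $\varphi$ modulo $2\pi$. This happens with probability

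$$\Big(\frac{\delta}{T+\delta}\Big)^d\frac\varepsilon\pi\ge\Big(\frac{\varepsilon}{2L}\Big)^d\frac\varepsilon\pi .$$

For a fixed value of $(S,\Theta)$, on the other hand, (2) applies to $g_{S,\Theta}$, which takes values in $[-1,1]$. Since $Z$ is jointly continuous in the sample and in $(s,\theta)$, Fubini's theorem gives

$$\Big(\frac{\varepsilon}{2L}\Big)^d\frac\varepsilon\pi\,P(A_n)\le P\big\{Z(S,\Theta)>\sqrt{2M}R\big\}\le e^{-MR^2n}.$$

As $L^d\le1+(KT/R)^d$, it follows that

$$P(A_n)\le\frac{2^d\pi}{\varepsilon^{d+1}}\Big(e^{-M_1R_n^2n}+(K_nT_n/R_n)^d\,e^{-M_2R_n^2n}\Big),$$

which is summable by (1). By the Borel–Cantelli lemma, almost surely only finitely many $A_n$ occur, and then

$$\limsup_{n\to\infty}\frac{\Delta_n(T_n)}{R_n}\le\frac{2+2\varepsilon+\sqrt{2M}}{\cos\varepsilon}.$$

Letting $\varepsilon\downarrow0$ along a sequence completes the proof. ∎
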